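# A ONE-COIN PROOF OF VALIDITY FOR PREFERENCE-CYCLE DISCOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search for preference cycles decides from its own data which pairs to compare and how much error to grant each one. Anonymous (2026) proves that such a search makes a false report with probability at most $\alpha$. That proof treats two confidence sequences by separate inequalities, transfers each guarantee to a random registration time, and then adds the guarantees. This note replaces those steps by one comparison with a decoy experiment, in which at most one pair has its coin exchanged. Every history that ends in a coverage failure is more than $1/\alpha$ times as likely in the decoy, so failure has probability at most $\alpha$. The argument covers both constructions with their original constants, and it quotes no martingale or concentration theorem. The theorem's clause on abstract confidence sequences keeps its one-line proof. The discovery-cost bounds are also recovered, with a smaller sufficient sample count.

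## 1 INTRODUCTION

When one model beats a second, the second beats a third and the third beats the first, no ranking describes all three comparisons. Establishing such a cycle from noisy judgments takes evidence on each of its pairs. An efficient search opens new pairs as it goes and reuses old observations for new candidates. Its error guarantee has to survive all of these choices.

The main theorem of Anonymous (2026, Theorem 4.1) supplies that guarantee. We call that work the *source paper*. Its proof proceeds pair by pair, showing that each confidence sequence is valid given the information available when the pair was opened.

For the two concrete constructions, this intermediate statement can be skipped. Treat the error budget as a segment of length $\alpha$ and hide a uniform point in it. The search spends the segment from left to right, and the pair that receives the hidden point gets a coin of random bias. A pair with error $\delta$ is chosen with probability $\delta/\alpha$. If its interval misses the truth, its labels are more than $1/\delta$ times as likely under the new coin. The two factors multiply to more than $1/\alpha$, whichever pair fails and whenever it was opened.

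Section 2 credits the ideas used, and Section 3 fixes the model. Sections 4–5 state the validity and cost results, and Section 6 compares the two proofs. The complete proof of the main theorem is Appendix A.

## 2 RELATED WORK

**Likelihood ratios and confidence sequences.** Summing a likelihood-ratio inequality over first crossings is a classical argument (Ville, 1939; Wald, 1945), and it is the last step of the proof here. Mixture confidence sequences for a binomial parameter appear in Robbins (1970) and Lai (1976); Howard et al. (2021) give a general treatment. Ryu & Bhatt (2022, Corollary 3.4) enclose a mixture interval in one of Hoeffding type. The source paper does the same in its Lemma H.2, for its cost analysis only. Lemma A.1 below reproves a version of that comparison and applies it to validity.

**Error spending and weighted evidence.** Dividing an error budget among arriving hypotheses is alpha-spending (Foster & Stine, 2008; Tian & Ramdas, 2021). Zrnic et al. (2021) and Yao et al. (2025) study tests that overlap in time. Averaging evidence in place of a union bound is familiar from e-values (Vovk & Wang, 2021). The closest result of this kind is the time-uniform weighted e-Bonferroni test of Hartog & Lei (2025, Sections 2.3 and 3.1), which concerns a fixed set of hypotheses and fixed weights.

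**Randomly placed alternatives.** Choosing one event of a union at random and sampling so as to favor it is an importance-sampling device (Karp & Luby, 1983; Owen et al., 2019). The decoy is a sequential relative of that device.

The contribution of this note is to let the search's own spending choose the altered pair. The choice is then well defined even though the weights are unknown in advance, and one first-crossing sum covers the entire run.

## 3 THE SEQUENTIAL REPORTING PROBLEM

An *edge* is an unordered pair from a finite set of systems. Edge $e$ has win probability $p_e\in(0,1)$ in a stored orientation. Its two *directions* $a$ have probabilities $\mu_a=p_e$ and $\mu_a=1-p_e$. Fix $\theta_0\in[1/2,1)$ and $\alpha\in(0,1/2)$. A directed cycle is *positive* if $\mu_a>\theta_0$ on all its directions. Let $\mathcal F_0$ denote the initial information.

**Assumption 3.1 (Streams and allocations).** Given $\mathcal F_0$, the edges carry independent streams of i.i.d. Bernoulli$(p_e)$ labels. Each query reads the next nonempty finite batch from one stream. All decisions are measurable functions of the initial information, an independent random seed and the labels already read. Before its first label is read, an edge is *registered* with an error $\delta_e>0$, which it keeps. The assigned errors total at most $\alpha$ almost surely.

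After each batch, the queried edge receives a *raw interval*. Suppose it has error $\delta$ and $s$ wins among $m\ge1$ labels. For $\beta>0$, let

$$M^{\beta}(p)=\frac{\mathbb E\,[q^s(1-q)^{m-s}]}{p^s(1-p)^{m-s}},\qquad q\sim\mathrm{Beta}(\beta,\beta). \tag{1}$$

The numerator equals $\mathrm B(s+\beta,m-s+\beta)/\mathrm B(\beta,\beta)$, and a zero denominator gives $+\infty$. The *mixture* interval is $\{p\in[0,1]:\delta M^\beta(p)\le1\}$, with $\beta=1/2$ the Jeffreys case. The *Hoeffding* interval is

$$\{p\in[0,1]:|p-s/m|\le r(m,\delta)\},\qquad r(m,\delta)=\sqrt{\frac{\log\{\pi^2m^2/(3\delta)\}}{2m}}. \tag{2}$$

The current interval of an edge is the intersection of $[0,1]$ with its raw intervals so far. Reflecting it for the reverse direction gives bounds $[L_a,U_a]$ for each $\mu_a$. A cycle may be reported only when $L_a>\theta_0$ on all its directions, and reporting ends if an intersection becomes empty. The goal is, for every vector $p$,

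$$\mathbb P_p\{\text{a cycle that is not positive is ever reported}\mid\mathcal F_0\}\le\alpha. \tag{3}$$

## 4 INFERENCE FROM ONE EXCHANGED COIN

Write $\delta_j$ for the error of the $j$th registered edge, and $\mathcal H_j\supseteq\mathcal F_0$ for the information at its registration. Let $A_j$ be the event that one of its intervals misses its win probability. If there is no $j$th edge, put $\delta_j=0$ and $A_j=\varnothing$. The *coverage event* is the complement of $\bigcup_jA_j$.

**Theorem 4.1 (Simultaneous validity; Anonymous, 2026, Theorem 4.1).** *Let Assumption 3.1 hold. Suppose the procedure uses either*

*(a) the Hoeffding intervals, or the mixture intervals with any $\beta>0$; or*

*(b) any intervals satisfying $\mathbb P_p(A_j\mid\mathcal H_j)\le\delta_j$ for every $j$.*

*Then the coverage event has probability at least $1-\alpha$ given $\mathcal F_0$, and (3) holds. Proposals, queries and report times may depend on past observations in any way.*

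*Proof sketch.* For (a), let $P(w)$ and $Q(w)$ be the probabilities that the labels read begin with the word $w$, in the real and decoy experiments. An interval of $e$ can miss only if $\delta_eM^\beta(p_e)>1$, where $\beta=1$ serves for Hoeffding. In that case

$$Q(w)\ \ge\ \frac{\delta_e}{\alpha}\,M^\beta(p_e)\,P(w)\ >\ \frac{P(w)}{\alpha}.$$

Sum over the words at which this first happens. Part (b) is a union bound. Appendix A gives every step. □

Each condition on the errors has one job. Assigning an error before the first label lets the decoy exchange a coin that has not yet been tossed. The budget makes the pieces fit in a segment of length $\alpha$.

## 5 CONSEQUENCES FOR DISCOVERY COST

This section recovers the source paper's upper bounds on cost. Theorem 4.1 does not depend on it.

### 5.1 HOW MANY LABELS SETTLE A DIRECTION

A *resolution profile* is a positive integer $h(d,\delta)$, nonincreasing in $d$, such that all raw intervals at counts $m\ge h(d,\delta)$ have diameter less than $d$.

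**Proposition 5.1 (A common profile).** *For $0<d\le1$ and $0<\delta<1$, the Hoeffding and Jeffreys intervals both have the profile*

$$h(d,\delta)=\left\lceil 8d^{-2}\log\frac{8}{\delta d^2}\right\rceil .$$

The source paper's profile has 16 in both places, so it follows from this one.

### 5.2 FIRST REPORTS AND COMPLETE FAMILIES

A direction is *supported* if $L_a>\theta_0$, *refuted* if $U_a\le\theta_0$, and *unresolved* otherwise. A candidate cycle is resolved once one of its directions is refuted or all are supported.

*Priority auditing* uses the initial information to order the candidates and the directions within each. It repeatedly queries the first unresolved direction of the first unresolved candidate, and reports as soon as a candidate is fully supported.

Let $D$ be a set of directions, none having $\mu_a=\theta_0$. For each edge $e$ occurring in $D$, let $d_e$ be the least value of $|\mu_a-\theta_0|$ among its directions in $D$. Put

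$$K(D)=\sum_{e\text{ occurring in }D}\{h(d_e,\delta_e)+b-1\}.$$

An edge that is never registered may be given any error in this sum.

**Theorem 5.2 (Cost bounds; Anonymous, 2026, Theorems 5.1–5.2).** *Fix candidates $C_1,\dots,C_k$, intervals with profile $h$, and batches of size at most $b$. Begin with no labels read and impose no budget stop. On the coverage event the following hold, provided the set passed to $K$ has no direction with $\mu_a=\theta_0$.*

*(i) Suppose $C_{j_*}$ is the first positive candidate. For $j<j_*$, let $F_j$ be the prefix of $C_j$ through its first direction with $\mu_a\le\theta_0$, and let $F_{j_*}=C_{j_*}$. Priority auditing reports within $K(F_1\cup\dots\cup F_{j_*})$ labels.*

*(ii) Any rule that keeps querying unresolved directions of unresolved candidates resolves the family within $K(C_1\cup\dots\cup C_k)$ labels.*

Appendix B proves both results.

## 6 COMPARISON OF THE PROOFS

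Table 1 lists what each proof uses for the two constructions.

Table 1: Steps in the proof of Theorem 4.1(a). Labels in the middle column refer to the source paper.

| Issue | Source paper | This note |
|---|---|---|
| Hoeffding intervals | Hoeffding's inequality and a union over sample sizes (F.1) | One derivative reduces them to $\beta=1$ |
| Mixture intervals | Martingale identity, Tonelli's theorem and Ville's inequality (F.2) | Definition (1) and one sum over disjoint events |
| Random registration | Conditional law of the unread stream, applied to each construction (Lemma G.1) | No separate step |
| Many edges, random errors | Tower property and a union over edges (G) | No separate step; $\delta_e$ cancels |

The saving is confined to part (a). Part (b) assumes the per-edge guarantee, and its one-line proof is the same as in the source paper.

## 7 DISCUSSION

The decoy proves slightly more than coverage. The pieces of the budget are disjoint, so their contributions to $Q(w)$ add. The same summation then shows that, with probability at least $1-\alpha$, the *sum* of $\delta_eM^\beta(p_e)$ over the queried edges never exceeds one. Coverage needs this only for the largest term. The stronger statement is the weighted e-Bonferroni bound with weights chosen during the run.

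## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## A SIMULTANEOUS VALIDITY

### A.1 THE HOEFFDING INTERVAL CONTAINS A MIXTURE INTERVAL

**Lemma A.1.** *If $p\in[0,1]$ lies outside the interval (2), then $\delta M^1(p)>\pi^2/6>1$.*

*Proof.* Put $x=s/m$ and $g(u)=\binom ms u^s(1-u)^{m-s}$. The beta integral gives $\int_0^1g=1/(m+1)$, so $M^1(p)=1/\{(m+1)g(p)\}$. On $(0,1)$, the logarithmic derivative of $g(u)e^{2m(u-x)^2}$ is

$$m(x-u)\left\{\frac1{u(1-u)}-4\right\}.$$

The expression in braces is nonnegative. The function is therefore largest at $u=x$, where it equals the binomial probability $g(x)\le1$. Hence

$$\delta M^1(p)\ \ge\ \frac{\delta\, e^{2m(p-x)^2}}{m+1}\ >\ \frac{\pi^2m^2}{3(m+1)}\ \ge\ \frac{\pi^2}{6}.\qquad\square$$

### A.2 THE DECOY EXPERIMENT

*Proof of Theorem 4.1.* On the coverage event, every direction of a reported cycle has $\mu_a\ge L_a>\theta_0$. It therefore suffices to bound the probability that coverage fails.

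**Part (a).** Take $\beta=1$ if the intervals are Hoeffding's. Condition on the initial information and the seed, so that the procedure is deterministic. List its labels one at a time in the order read, and call a finite binary word $w$ a *history* if the list can begin with $w$.

A history determines which edge supplied each label, and all errors assigned before its last label. The probability $P(w)$ that the list begins with $w$ is a product with one factor $p_e^s(1-p_e)^{m-s}$ per edge, where $m$ and $s$ are that edge's counts in $w$. Since $P(w)>0$, the errors assigned along $w$ total at most $\alpha$.

Call $w$ *bad* if some edge queried in $w$ has $\delta_eM^\beta(p_e)>1$ at these counts. If coverage fails, the list begins with a bad history. This holds by definition for mixture intervals and by Lemma A.1 for Hoeffding intervals.

Now run the same procedure in a decoy experiment. Draw $V$ uniformly from $[0,\alpha)$ and, independently, $q\sim\mathrm{Beta}(\beta,\beta)$. The procedure sees neither. When the $j$th edge is registered, give it the piece

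$$[\,\delta_1+\dots+\delta_{j-1},\ \delta_1+\dots+\delta_j\,).$$

If this piece contains $V$, generate that edge's labels with win probability $q$. All other edges keep their true probabilities. Let $Q(w)$ be the probability that the decoy's list begins with $w$.

Fix a bad history $w$ and an edge $e$ that makes it bad. The piece given to $e$ along $w$ is a fixed subinterval of $[0,\alpha)$, so $V$ falls in it with probability $\delta_e/\alpha$. Given such a value of $V$, and given $q$, the probability of reading $w$ is the product $P(w)$ with $q$ in place of $p_e$. By (1), its average over $q$ is $M^\beta(p_e)P(w)$. Thus

$$Q(w)\ \ge\ \frac{\delta_e}{\alpha}\,M^\beta(p_e)\,P(w)\ >\ \frac{P(w)}\alpha .$$

Let $\mathcal W$ be the set of bad histories with no bad proper prefix. A list begins with at most one member of $\mathcal W$, so the probability that coverage fails is at most

$$\sum_{w\in\mathcal W}P(w)\ \le\ \alpha\sum_{w\in\mathcal W}Q(w)\ \le\ \alpha .$$

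Averaging over the seed gives the bound conditionally on $\mathcal F_0$.

**Part (b).** The hypothesis gives

$$\mathbb P_p\Big(\bigcup_jA_j\Bigm|\mathcal F_0\Big)\le\sum_j\mathbb E_p\big[\mathbb P_p(A_j\mid\mathcal H_j)\bigm|\mathcal F_0\big]\le\mathbb E_p\Big[\sum_j\delta_j\Bigm|\mathcal F_0\Big]\le\alpha.\qquad\square$$

## B RESOLUTION AND DISCOVERY COST

*Proof of Proposition 5.1.* Let $m\ge h(d,\delta)$ and put $y=md^2/8$, so that $8/d^2\le\delta e^y$. Since $2y\le e^y$, we have $m=8y/d^2\le\delta e^{2y}/2$. Hence

$$\frac{\pi^2m^2}{3\delta}\le\frac{\pi^2\delta}{12}\,e^{4y}<e^{4y},\qquad\text{and so}\qquad\{2r(m,\delta)\}^2<\frac{8y}{m}=d^2.$$

This settles the Hoeffding case.

The Jeffreys density $1/\{\pi\sqrt{q(1-q)}\}$ is at least $2/\pi$, so $M^{1/2}\ge(2/\pi)M^1$; this step follows Lemma H.2 of the source paper. By Lemma A.1, every $p$ outside the Hoeffding interval has $\delta M^{1/2}(p)>\pi/3>1$. The Jeffreys interval therefore lies inside the Hoeffding interval. □

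*Proof of Theorem 5.2.* We bound an edge's count at the moment it is queried, as is usual in bandit analysis (Auer et al., 2002). Suppose only unresolved directions in a set $D$ are queried. When a direction $a$ of edge $e$ is queried, its interval contains $\theta_0$, and by coverage it also contains $\mu_a$. Either $e$ has no labels yet, or its latest raw interval has diameter at least $d_e$. In both cases its count is at most $h(d_e,\delta_e)-1$, and the batch adds at most $b$. The run therefore reads at most $K(D)$ labels.

An unresolved candidate always has an unresolved direction, so a query is available until every candidate is resolved. Taking $D=C_1\cup\dots\cup C_k$ proves (ii).

For (i), coverage prevents the last direction of $F_j$ from being supported when $j<j_*$. While $C_j$ is unresolved, its first unresolved direction thus lies in $F_j$. Coverage also prevents $C_{j_*}$ from being refuted. Until the first report, the auditor therefore always has a query, and that query lies in $D=F_1\cup\dots\cup F_{j_*}$. The bound $K(D)$ applies. □
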